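# Dual Water-Filling Without Convexity: Gaussian Noise Injection for Dependent Side-Channel Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Artificial noise hides side-channel leakage, but it consumes power and must be allocated with care. Woo *et al.* derived a dual water-filling rule that minimizes a sum of per-point mutual informations, provided that each term is convex in its noise power. In this paper, we remove the convexity assumption and replace the sum by the joint mutual information. The noise is Gaussian, and the input is any random vector of finite variance. For noise that is independent across leakage points, we show that the best randomized allocation under an average power budget is a coin flip between two nested dual water-filling solutions. Their mean is a fixed allocation whose leakage is within a factor $4/3$ of the optimum, and it is optimal in the convex case. We also prove that the mutual information is within a factor $4/3$ of an explicit convex function of the noise covariance, which extends the guarantee to correlated Gaussian noise. This constant is sharp. Moreover, an algorithm that sees only leakage values, even with exponentially small error, needs exponentially many of them to guarantee a smaller constant with a fixed allocation.

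**Index Terms**—Side-channel attacks, mutual information, artificial noise injection, I-MMSE relation, submodularity.

## I. Introduction

Side-channel attacks (SCAs) recover secret keys from physical measurements such as power traces. A standard defense adds artificial noise at the leakage points of the trace. Small devices can afford little of this noise, so the designer must decide where to spend it.

Woo *et al.* [1] posed this decision as the minimization of $\sum_i I(X_i;Y_i)$ under a total noise budget. They characterized when each term is convex in its noise power [1, Thm. 2]. Under that condition, they obtained the optimal allocation as a *dual water-filling* rule in terms of the minimum mean squared error (MMSE) [1, Thm. 3].

This result has two limitations. First, convexity fails at high signal-to-noise ratio (SNR) for inputs on a finite alphabet [2], and a solution of the water-filling equations can then be arbitrarily far from optimal. Second, leakage points that depend on the same secret are dependent, and the sum counts shared information repeatedly. With $m$ points, its minimizer can leak $\Omega(\sqrt m)$ times more than necessary. Section IV gives both examples.

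We address both limitations for Gaussian noise and all inputs of finite variance. We first show that averaging the joint mutual information over the SNR makes it convex in the noise covariance, at the cost of a sharp factor $4/3$ (Theorem 1). For noise that is independent across points, we then find the exact optimum over randomized allocations, with submodularity taking the place of convexity (Theorem 2). This theorem contains [1, Thm. 3] and gives a fixed allocation within $4/3$ of the optimum. A contractive iteration achieves the same factor (Theorem 3). Finally, we show that $4/3$ is the threshold for computing fixed allocations from approximate leakage values (Theorem 4).

## II. System Model and Background

### A. Side-Channel Model

A secret $U$ produces the vector $X=g(U)\in\mathbb R^m$, and the attacker observes $Y=X+W$. The total noise $W\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, is independent of $(U,X)$. Throughout, $X$ is nonconstant, $\mathbb E\|X\|^2<\infty$, and logarithms are natural. We write
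$$\mathcal I(\Sigma)=I(X;Y),\qquad \mathbf M(\Sigma)=\mathbb E\,\mathrm{Cov}(X\mid Y).$$
The leakage $\mathcal I(\Sigma)$ equals $I(U;Y)$ if $g$ is deterministic, and is an upper bound on it otherwise.

In the model of [1], the noise is independent across points. Point $i$ has physical noise power $\mathsf Z_i>0$ and artificial noise power $\mathsf N_i\ge0$. For an allocation $\mathsf N\in\mathbb R_+^m$, let
$$t_i=\mathsf N_i+\mathsf Z_i,\qquad F(\mathsf N)=\mathcal I(\operatorname{diag}t),\qquad |\mathsf N|=\sum_i\mathsf N_i .$$
The objective of [1] is the function $F$ of the product of the marginals of $X$. Theorems 1–3 therefore apply to that objective as well.

### B. Related Approaches to Leakage Minimization

*1) Gaussian bounds:* Jin *et al.* [3] control a Gaussian capacity. Xiao and Devadas [4] choose a noise covariance through a Gaussian upper bound on $\mathcal I$. Zhang and Vorobeychik [5] quantify the slack in that bound and formulate a convex program over all noise laws. We keep the noise Gaussian, so our optimality claims concern Gaussian noise and its randomizations.

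*2) Convexity:* Wibisono and Jog [2] proved that $t\mapsto\mathcal I(t\,\mathrm{Id})$ is convex for log-concave inputs and eventually convex for bounded inputs, and they gave nonconvex examples. Payaró and Palomar [6] computed the Hessian of $\mathcal I$. Our convexity theorem uses their formulas and places no condition on the shape of the input or on the SNR.

*3) Submodularity and randomization:* Submodularity of mutual information over subsets of observations is well known [7], and the signs of the mixed derivatives of $F$ can be read from [6]. We combine this property with the lattice method of Topkis [8] and with submodular minimization [9], [10]. Randomizing between two power levels is a classical jamming strategy [11].

### C. I-MMSE Relation

We use the following vector forms of the I-MMSE relation [12].

**Lemma 1** ([13]; [6, (14), (32), (47), (51), (54)]). *The function $\mathcal I$ is differentiable, and*
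$$\nabla\mathcal I(\Sigma)=-\tfrac12\Sigma^{-1}\mathbf M(\Sigma)\Sigma^{-1}.\tag{1}$$
*Suppose that $X$ is bounded. Let $\Phi_s=\mathrm{Cov}(X\mid Y)$ at $\Sigma=\mathrm{Id}/s$, and let $\mathbf M_s=\mathbb E\Phi_s$. Then $\frac{d}{ds}\mathbf M_s=-\mathbb E[\Phi_s^2]$, and for every symmetric matrix $H$,*
$$\frac{d^2}{du^2}\,\mathcal I\Big(\frac{\mathrm{Id}+uH}{s}\Big)\Big|_{u=0}=s\operatorname{tr}(H^2\mathbf M_s)-\frac{s^2}{2}\,\mathbb E\operatorname{tr}(H\Phi_sH\Phi_s).\tag{2}$$

Adding independent noise degrades the observation. Hence
$$\Sigma\preceq\Sigma'\ \Longrightarrow\ \mathcal I(\Sigma)\ge\mathcal I(\Sigma'),\quad \mathbf M(\Sigma)\preceq\mathbf M(\Sigma').\tag{3}$$
By (1), the derivative of $s\mapsto\mathcal I(\Sigma/s)$ is $\frac12\operatorname{tr}(\Sigma^{-1}\mathbf M(\Sigma/s))$. This function is therefore nondecreasing and concave. It also tends to zero as $s\to0$, so
$$\mathcal I(\Sigma/s)\ge\min\{1,s\}\,\mathcal I(\Sigma).\tag{4}$$

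Let $\iota(t)$ denote the mutual information of a uniform sign in noise of variance $t$. Then $\iota(t)\le\min\{\log2,\,1/(2t)\}$, and $2t\,\iota(t)\to1$ as $t\to\infty$. For this input $0<\Phi_s\le1$, so (2) shows that $\iota$ is strictly convex on $[1,\infty)$.

## III. Optimal Artificial Noise Without Convexity

For a budget $\mathsf N_0>0$, we consider two problems:
$$F^*=\min_{\mathsf N\ge0,\ |\mathsf N|\le\mathsf N_0}F(\mathsf N),\qquad F^*_{\rm r}=\inf_{\mathsf N\ge0,\ \mathbb E|\mathsf N|\le\mathsf N_0}\mathbb E\,F(\mathsf N).\tag{5}$$
The first is over *fixed* allocations, as in [1]. The second is over *randomized* allocations, drawn independently of $(U,X)$. The quantity $\mathbb EF(\mathsf N)$ is the leakage to an attacker who is told the allocation. Clearly $F^*_{\rm r}\le F^*$.

### A. Convexity of the SNR-Averaged Leakage

Define
$$\Psi(\Sigma)=\frac12\int_0^2\mathcal I(\Sigma/s)\,ds .$$

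**Theorem 1.** *For every input of finite variance, $\Psi$ is convex on the positive definite cone, and*
$$\tfrac34\,\mathcal I(\Sigma)\le\Psi(\Sigma)\le\mathcal I(\Sigma).\tag{6}$$
*For each $c>3/4$, there is a scalar binary input for which no convex function lies between $c\,\mathcal I$ and $\mathcal I$.*

*Proof of (6):* The upper bound is Jensen's inequality for the concave function $s\mapsto\mathcal I(\Sigma/s)$. The lower bound follows from (4), since $\frac12\int_0^2\min\{1,s\}\,ds=\frac34$.

*Proof of convexity:* First let $X$ be bounded. Replacing $X$ by $\Sigma^{-1/2}X$, it suffices to check the second derivative at $\Sigma=\mathrm{Id}$. For symmetric $H$ and $\Phi$,
$$2\operatorname{tr}(H^2\Phi^2)-2\operatorname{tr}(H\Phi H\Phi)=\|H\Phi-\Phi H\|_{\rm F}^2\ge0.$$
By Lemma 1, the right side of (2) is thus at least
$$\operatorname{tr}\Big(H^2\Big(s\mathbf M_s+\frac{s^2}{2}\frac{d\mathbf M_s}{ds}\Big)\Big)=\frac12\,\frac{d}{ds}\big(s^2\operatorname{tr}(H^2\mathbf M_s)\big).$$
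The conditional covariances are uniformly bounded, so we may differentiate under the integral that defines $\Psi$. This gives
$$\frac{d^2}{du^2}\Psi(\mathrm{Id}+uH)\Big|_{u=0}\ge\operatorname{tr}(H^2\mathbf M_2)\ge0 .$$

For general $X$, let $G_k$ be the indicator of $\{\|X\|\le k\}$, and let $\mathcal I_k$ and $\Psi_k$ correspond to the input $G_kX$. With $h_k$ denoting the entropy of $G_k$,
$$\mathcal I_k(\Sigma)\le h_k+I(X;Y\mid G_k)\le h_k+\mathcal I(\Sigma).$$
Since $h_k\to0$ and mutual information is weakly lower semicontinuous, $\mathcal I_k\to\mathcal I$ pointwise. The bound $\mathcal I_k(\Sigma/s)\le\frac s2\mathbb E[X^{\top}\Sigma^{-1}X]$ and dominated convergence give $\Psi_k\to\Psi$. Hence $\Psi$ is convex.

*Proof of sharpness:* Let $X=\sqrt{2L}$ with probability $\delta=e^{-L}$, and let $X=0$ otherwise. As $L\to\infty$, the entropy and the power of $X$ give
$$\mathcal I(t)\le(1+o(1))\,\delta L,\qquad \mathcal I(t)\le\delta L/t.$$
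Take $t=1$ and consider the event $\{Y\ge\sqrt{2L}-L^{1/4}\}$. Its probability given $X\ne0$ tends to one, and its unconditional probability is at most $e^{-(1-o(1))L}$. By data processing,
$$\mathcal I(1)\ge\delta\,D_{\rm KL}(P_{Y|X\neq0}\,\|\,P_Y)\ge(1-o(1))\,\delta L .$$
A convex function between $c\,\mathcal I$ and $\mathcal I$ would force $2c\,\mathcal I(1)\le\mathcal I(\eta)+\mathcal I(2-\eta)$ for $0<\eta<1$. Then $2c\le1+1/(2-\eta)+o(1)$. For $c>3/4$, this fails when $\eta$ is small and $L$ is large. ∎

**Corollary 1** (Correlated noise). *Let $\mathcal S$ be a nonempty compact convex set of positive definite matrices. Any solution $\hat\Sigma$ of the convex program $\min_{\mathcal S}\Psi$ satisfies $\mathcal I(\hat\Sigma)\le\frac43\mathbb E\,\mathcal I(\Sigma)$ for every fixed or random $\Sigma\succ0$ with mean in $\mathcal S$.*

*Proof:* We have $\frac34\mathcal I(\hat\Sigma)\le\Psi(\hat\Sigma)\le\Psi(\mathbb E\Sigma)\le\mathbb E\Psi(\Sigma)\le\mathbb E\mathcal I(\Sigma)$. ∎

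The set $\mathcal S$ can describe correlated physical noise, correlated artificial noise, peak limits, or several budgets at once.

### B. Globally Optimal Allocation

We return to noise that is independent across points. Define the Lagrangian $\mathcal L_\nu(\mathsf N)=F(\mathsf N)+\frac\nu2|\mathsf N|$. The symbols $\wedge$, $\vee$, and $\le$ act coordinatewise.

**Lemma 2.** *The leakage is submodular:*
$$F(\mathsf N\wedge\mathsf N')+F(\mathsf N\vee\mathsf N')\le F(\mathsf N)+F(\mathsf N').\tag{7}$$
*On any product of nonempty closed subsets of $\mathbb R_+$, and for each $\nu>0$, the function $\mathcal L_\nu$ has a least and a greatest minimizer. If $\nu'>\nu$, every minimizer of $\mathcal L_{\nu'}$ lies below every minimizer of $\mathcal L_\nu$.*

*Proof:* By (1), $\partial F/\partial\mathsf N_i=-\mathbf M_{ii}/(2t_i^2)$. By (3), this is nonincreasing in $\mathsf N_j$ for each $j\ne i$. Let $d=(\mathsf N-\mathsf N')_+$. For $0\le u\le1$, the points $(\mathsf N\wedge\mathsf N')+ud$ and $\mathsf N'+ud$ agree on the support of $d$, and the second is at least as large elsewhere. Integrating the derivative along these two paths gives
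$$F(\mathsf N\vee\mathsf N')-F(\mathsf N')\le F(\mathsf N)-F(\mathsf N\wedge\mathsf N'),$$
which is (7).

The rest is the argument of [8]. The minimizers form a nonempty compact set, since $\mathcal L_\nu$ is continuous and coercive. Let $\mathsf N$ minimize $\mathcal L_\nu$ and let $\mathsf N'$ minimize $\mathcal L_{\nu'}$, where $\nu'\ge\nu$. By (7),
$$\mathcal L_\nu(\mathsf N\vee\mathsf N')+\mathcal L_{\nu'}(\mathsf N\wedge\mathsf N')\le\mathcal L_\nu(\mathsf N)+\mathcal L_{\nu'}(\mathsf N')-\tfrac{\nu'-\nu}{2}\,|(\mathsf N'-\mathsf N)_+| .$$
For $\nu'>\nu$, this forces $\mathsf N'\le\mathsf N$. For $\nu'=\nu$, it shows that the minimizers are closed under $\wedge$ and $\vee$. Those of smallest and largest total power are then the least and the greatest. ∎

We can now state the main result.

**Theorem 2.** *Let $X$ be any nonconstant input of finite variance, and let $\mathsf N_0>0$. There are $\nu>0$ and $p\in[0,1]$ such that the least and greatest minimizers $\mathsf N^-\le\mathsf N^+$ of $\mathcal L_\nu$ on $\mathbb R_+^m$ satisfy $(1-p)|\mathsf N^-|+p|\mathsf N^+|=\mathsf N_0$. They have the following properties.*

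*(a) Each is a globally optimal fixed allocation for its own total power, and each satisfies*
$$\frac{\mathbf M_{ii}(\operatorname{diag}t)}{(\mathsf N_i+\mathsf Z_i)^2}\le\nu,\quad\text{with equality if }\mathsf N_i>0 .\tag{8}$$

*(b) Using $\mathsf N^+$ with probability $p$ and $\mathsf N^-$ otherwise attains $F^*_{\rm r}$.*

*(c) The fixed allocation $\bar{\mathsf N}=(1-p)\mathsf N^-+p\mathsf N^+$ has $F(\bar{\mathsf N})\le\frac43F^*_{\rm r}\le\frac43F^*$. If $F$ is convex or $p\in\{0,1\}$, then $\bar{\mathsf N}$ satisfies (8) and $F(\bar{\mathsf N})=F^*=F^*_{\rm r}$.*

*(d) For $0<\epsilon\le1/2$, a feasible randomized allocation with at most two values and leakage at most $(1+4\epsilon)F^*_{\rm r}$ can be computed from exact evaluations of $F$. The number of evaluations and arithmetic operations is polynomial in $m$, $1/\epsilon$, and $\log(1+\mathsf N_0/\min_i\mathsf Z_i)$.*

*Proof:* Every minimizer of $\mathcal L_\mu$ has power at most $2F(0)/\mu$, which tends to zero as $\mu\to\infty$. As $\mu\to0$, we have $\min\mathcal L_\mu\to\inf F=0$. Since $F$ is positive and continuous, the power of the minimizers then tends to infinity.

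Let $\nu\in(0,\infty)$ be the infimum of those $\mu$ for which some minimizer has power at most $\mathsf N_0$. Limit points of minimizers as $\mu\to\nu$ minimize $\mathcal L_\nu$. Approaching $\nu$ from each side gives $|\mathsf N^-|\le\mathsf N_0\le|\mathsf N^+|$, so a suitable $p$ exists.

*Proof of (a):* A minimizer of $\mathcal L_\nu$ minimizes $F$ among allocations of no larger power. By (1), its first-order conditions are (8).

*Proof of (b):* Every feasible randomized allocation satisfies $\mathbb EF(\mathsf N)\ge\min\mathcal L_\nu-\nu\mathsf N_0/2$. The stated one attains equality.

*Proof of (c):* Convexity of $\Psi$ and (6) give
$$\tfrac34F(\bar{\mathsf N})\le(1-p)F(\mathsf N^-)+pF(\mathsf N^+)=F^*_{\rm r}.$$
In the two special cases, $\bar{\mathsf N}$ itself minimizes $\mathcal L_\nu$, and it has power $\mathsf N_0$.

*Proof of (d):* Let $\mathcal G$ be the product of the grids
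$$\mathcal G_i=\{\mathsf Z_i((1+\epsilon)^k-1):k=0,1,\dots\}\cap[0,\mathsf N_0/\epsilon].$$
The number $K=\sum_i\#\mathcal G_i$ is polynomial in the stated parameters.

If $p<\epsilon$, replace the mixture in (b) by $\mathsf N^-$ alone, which has leakage at most $F^*_{\rm r}/(1-\epsilon)$. Otherwise $|\mathsf N^+|\le\mathsf N_0/\epsilon$. In either case, round the allocations down to $\mathcal G$. By (3) and (4), the leakage grows by a factor of at most $1+\epsilon$. Since $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$, it suffices to find the best randomized allocation on $\mathcal G$.

If the top point of $\mathcal G$ is feasible, it is best. Otherwise the best allocation mixes the two adjacent vertices that bracket $\mathsf N_0$ on the lower convex hull of $\{(|\mathsf N|,F(\mathsf N)):\mathsf N\in\mathcal G\}$. All vertices but possibly the last minimize $\mathcal L_\mu$ for distinct values $\mu>0$. By Lemma 2 they form a chain, so there are $O(K)$ vertices.

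We locate the pair by the chord method [14]. Start with the bottom and top points of $\mathcal G$. Choose $\mu$ so that the two current points have equal $\mathcal L_\mu$, and compute the least minimizer of $\mathcal L_\mu$ on $\mathcal G$. If it gives no improvement, the two points are adjacent vertices. Otherwise it is a vertex between them, and it replaces one of them so that $\mathsf N_0$ stays bracketed. Each of the $O(K)$ steps minimizes a submodular function on a product of chains of total length $K$. This takes $\mathrm{poly}(K)$ evaluations and operations, by reduction to a ring family [9], [10]. ∎

**Remark 1.** For independent zero-mean inputs of powers $\mathsf P_i$, we have $\mathbf M_{ii}=\mathsf P_i\,\mathsf{mmse}(\mathsf P_i/t_i)$. Then (8) is the rule of [1, Thm. 3], and the convex case of (c) recovers that theorem. Part (d) counts evaluations of $F$, whose individual cost depends on how the law of $X$ is given.

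### C. Dual Water-Filling With the Averaged MMSE

There is a simpler way to reach the factor $4/3$. In (8), replace the MMSE by its average over the SNR,
$$C_i(t)=\int_0^1\mathbf M_{ii}(\operatorname{diag}(t)/s)\,ds,$$
which corresponds to the causal MMSE of [12]. Integrating (1) gives
$$2\,\mathcal I(\operatorname{diag}t)=\sum_i C_i(t)/t_i.\tag{9}$$

**Theorem 3.** *Let $X$ be any nonconstant input of finite variance. For each $\nu>0$, the map*
$$\mathcal T_\nu(t)_i=\max\big\{\mathsf Z_i,\sqrt{C_i(t)/\nu}\big\}$$
*is a contraction of ratio $1/2$ on $\{t\ge\mathsf Z\}$ in the metric $\mathrm d(t,t')=\max_i|\log(t_i/t_i')|$. For some $\nu$, its unique fixed point $\mathsf Z+\mathsf N^\circ$ has $|\mathsf N^\circ|=\mathsf N_0$, and then $F(\mathsf N^\circ)\le\frac43F^*_{\rm r}$.*

*Proof:* By (3), $C_i$ is nondecreasing in $t$. For $\lambda\ge1$,
$$C_i(\lambda t)=\lambda\int_0^{1/\lambda}\mathbf M_{ii}(\operatorname{diag}(t)/s)\,ds\le\lambda C_i(t).$$
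Thus $t\le\lambda t'$ implies $\mathcal T_\nu(t)\le\sqrt\lambda\,\mathcal T_\nu(t')$, which is the contraction property.

The fixed points satisfy
$$\mathrm d(t(\nu),t(\nu'))\le\tfrac12\mathrm d(t(\nu),t(\nu'))+\tfrac12|\log(\nu/\nu')|,$$
so they depend continuously on $\nu$. For large $\nu$, $t(\nu)=\mathsf Z$. By (9), some $C_i(\mathsf Z)$ is positive, and then $t_i(\nu)\ge\sqrt{C_i(\mathsf Z)/\nu}\to\infty$ as $\nu\to0$. Hence some $\nu$ meets the budget.

Let $t=\mathsf Z+\mathsf N^\circ$. Then $C_i(t)/t_i^2\le\nu$, with equality if $\mathsf N_i^\circ>0$. For any $t'=\mathsf Z+\mathsf N'$ with $\mathsf N'\ge0$, we use (3), (9), and the inequality $\min\{1,1/x\}\ge1-x/4$ to obtain
$$\begin{aligned}2F(\mathsf N')&\ge2\,\mathcal I(\operatorname{diag}(t\vee t'))\ge\sum_i\frac{C_i(t)}{\max\{t_i,t_i'\}}\ge\sum_i\frac{C_i(t)}{t_i}\Big(1-\frac{t_i'}{4t_i}\Big)\\&=\frac32F(\mathsf N^\circ)-\frac14\sum_i\frac{C_i(t)}{t_i^2}(\mathsf N_i'-\mathsf N_i^\circ)\ge\frac32F(\mathsf N^\circ)-\frac\nu4\big(|\mathsf N'|-\mathsf N_0\big).\end{aligned}$$
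Taking the expectation over a feasible randomized $\mathsf N'$ completes the proof. ∎

**Remark 2.** The allocation is found by iterating $\mathcal T_\nu$ inside a bisection on $\nu$. The last estimate parallels the efficiency bounds for selfish routing [15] and proportional resource sharing [16], where the same constant appears.

### D. Optimality of the Factor 4/3

An *oracle of accuracy $\tau$* receives $t\in(0,\infty)^m$ and returns a number within $\tau$ of $\mathcal I(\operatorname{diag}t)$. We consider algorithms that learn about $X$ only through such an oracle and always return a feasible fixed allocation $\hat{\mathsf N}$.

**Theorem 4.** *Let $\mathsf Z_i=1$ for all $i$, and consider inputs $X=g(U)\in\{\pm1\}^m$ with $U$ uniform on a finite set and $g$ deterministic.*

*(a) For every $\eta>0$, an allocation with $F(\hat{\mathsf N})\le\frac43F^*+\eta$ can be found with $\mathrm{poly}(m,\mathsf N_0,1/\eta)$ queries of accuracy $1/\mathrm{poly}(m,\mathsf N_0,1/\eta)$.*

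*(b) For every $\epsilon\in(0,1/3)$, there are $T,c>0$ such that the following holds for all large $m$ and $\mathsf N_0=Tm$. For every randomized algorithm making at most $e^{cm}$ queries, there are an input and an oracle of accuracy $e^{-cm}$ for which, with probability at least $0.99$,*
$$F(\hat{\mathsf N})\ge(\tfrac43-\epsilon)F^*+cm.$$

*Proof of (a):* Let $\psi(\mathsf N)=\Psi(\operatorname{diag}t)\in[0,m]$. Estimating $X$ by $Y$ shows that $s\mathbf M_s\preceq\mathrm{Id}$, so (2) is at most $\operatorname{tr}H^2$. Since $t_i\ge1$, the Hessian of $\psi$ lies between $0$ and $\mathrm{Id}$.

The integrand of $\Psi$ is monotone, so a Riemann sum with $J$ queries evaluates $\psi$ within $m/J+\tau$. Forward differences then give each partial derivative within any prescribed inverse-polynomial error $\tau'$.

Run the Frank–Wolfe method [17]. At each step, move a fraction $\gamma$ of the way to the vertex of the feasible simplex that minimizes the estimated linearization. By convexity and the Hessian bound, the optimality gap obeys
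$$\Delta_{k+1}\le(1-\gamma)\Delta_k+2\gamma\mathsf N_0\tau'+\gamma^2\mathsf N_0^2 .$$
Hence $\Delta_k\le(1-\gamma)^km+2\mathsf N_0\tau'+\gamma\mathsf N_0^2$. This is at most $3\eta/4$ for polynomially large $k$, $1/\gamma$, and $1/\tau'$. Now apply (6).

*Proof of (b):* We follow the hidden-subset method for submodular lower bounds [18]. Here the hard function must be a Gaussian mutual information, and we realize it by a random code.

*Step 1: Two ensembles.* Let $r=\iota(1+T)$. Since $2Tr\to1$ as $T\to\infty$, we can fix a large $T$ and then a small $\zeta\in(0,1)$ such that
$$(\tfrac43-\epsilon)\,r'<r,\qquad r':=\frac r2+4\zeta+\frac{(1/2+\zeta)^2}{2T}.\tag{10}$$
Set $n_1=\lceil e^{(r/2+4\zeta)m}\rceil$, $n_2=\lceil e^{rm/2}\rceil$, and $n=n_1n_2$. The secret is a uniform cell $(v,j)$ of an array with $n_1$ rows and $n_2$ columns. Let $B$ be a uniformly random subset of $\{1,\dots,m\}$, with complement $A$.

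- In ensemble 0, all $g_i(v,j)$ are independent uniform signs.
- Ensemble 1 is the same, except that for $i\in B$ the sign $g_i(v,j)$ is drawn once per row $v$.

Let $\bar I_0(t)$ and $\bar I_1(t,B)$ be the leakages averaged over $g$. A quantity is called *negligible* if it is $O(e^{-c'm})$ uniformly in $t$, for some $c'>0$ depending only on $T$ and $\zeta$.

Let $q$ be the output density for independent uniform signs. For a secret value $u$, the output density divided by $q$ is $a_ub_u$, where
$$a_u=\prod_{i\in A}\big(1+g_i(u)\tanh(Y_i/t_i)\big),\qquad b_u=\prod_{i\in B}\big(1+g_i(u)\tanh(Y_i/t_i)\big).$$
At a fixed output, each factor averages to one over its sign.

Fix $B$. Let $P$ be the true law of $(g,U,Y)$, and let $Q$ be the law under which $Y\sim q$ is independent of $g$. Under $P$, the variables $\xi_i=\log(1+g_i(U)\tanh(Y_i/t_i))$ are independent with means $\iota(t_i)$. Since $e^{\xi_i}\le2$ and $\mathbb E_Pe^{-\xi_i}=1$, we have $\mathbb E_Pe^{|\xi_i|}\le3$. For $|\theta|\le1/2$, the bound $e^{\theta\xi}\le1+\theta\xi+4\theta^2e^{|\xi|}$ then gives, for every index set $S$,
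$$\mathbb E_P\exp\Big(\theta\sum_{i\in S}(\xi_i-\iota(t_i))\Big)\le e^{12\theta^2m}.\tag{11}$$

*Step 2: The ensemble averages agree.* Put $\alpha=\sum_{i\in A}\iota(t_i)$ and $\beta=\sum_{i\in B}\iota(t_i)$. For fixed $t$, Hoeffding's inequality gives $|\alpha-\beta|\le\zeta m$ except with negligible probability over $B$. We show that $\bar I_1-\bar I_0$ is negligible for every such $B$. Let $\theta=\zeta/48$, and consider two cases.

*Case 1: $\beta>(r/2+3\zeta)m$.* Then $\alpha>(r/2+2\zeta)m$ and $\alpha+\beta>(r+5\zeta)m$. In either ensemble $k$, we condition on $(U,g(U),Y)$ and apply Jensen's inequality:
$$0\le\log n-\bar I_k=\mathbb E_P\log\frac{\sum_ua_ub_u}{a_Ub_U}\le\mathbb E_P\log\Big(1+\frac{n}{a_Ub_U}+\frac{n_2}{a_U}\Big).$$
Now use $\log(1+x+y)\le(x^\theta+y^\theta)/\theta$ and (11) with $-\theta$. The right side is $O(e^{(-\theta\zeta+12\theta^2)m})$, which is negligible.

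*Case 2: $\beta\le(r/2+3\zeta)m$.* Let $R=\frac1n\sum_ua_ub_u\in[0,2^m]$. This is the density of $Y$ given $g$, divided by $q$. In either ensemble,
$$\bar I_k=\alpha+\beta-\mathbb E_P\log R=\alpha+\beta-\mathbb E_Q[R\log R].\tag{12}$$
Let $\kappa=e^{-\zeta m/4}$ and $f(z)=z\log(z+\kappa)$. For $z\ge0$, we have $0\le f(z)-z\log z\le\kappa$ and $0\le f''(z)\le2/\kappa$. Also $|f'|=O(m)$ on $[0,2^m]$.

Put $\Lambda=\kappa^2n_1$, $z_u=a_u\min\{b_u,\Lambda\}/n$, and $\tilde R=\sum_uz_u$. Since $\log\Lambda\ge\beta+\zeta m/2$, (11) gives
$$\mathbb E_Q|R-\tilde R|\le P(b_U>\Lambda)\le e^{(-\theta\zeta/2+12\theta^2)m}.$$
We may therefore replace $R\log R$ in (12) by $f(\tilde R)$ at negligible cost.

To compare $\mathbb E_Qf(\tilde R)$ in the two ensembles, we condition on $Y$ and use Lindeberg's method of replacing independent rows one at a time. Write $z_1,\dots,z_{n_2}$ for the current row, and $D\ge0$ for the sum of all other rows. Adding the $z_j$ successively and using the bounds on $f''$ gives
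$$0\le f\Big(D+\sum_jz_j\Big)-f(D)-\sum_j\big[f(D+z_j)-f(D)\big]\le\frac2\kappa\sum_{j<j'}z_jz_{j'} .$$
Each single $z_j$ has the same law in both ensembles and is independent of $D$. The subtracted terms therefore have the same expectation in both.

The $a_u$ are independent of each other and of all the $b_u$, and all these variables have mean one. Thus $\mathbb E[z_jz_{j'}]\le\Lambda/n^2$ for $j\ne j'$. One replacement changes the expectation by at most $\Lambda/(\kappa n_1^2)$. All $n_1$ replacements change it by at most $\Lambda/(\kappa n_1)=\kappa$, which settles Case 2.

*Step 3: Concentration.* Fix $g$ and a row $v$, and let $G$ indicate that $U$ lies in row $v$. Then
$$I(U;Y)=I(G;Y)+\tfrac1{n_1}I(U;Y\mid G=1)+\big(1-\tfrac1{n_1}\big)I(U;Y\mid G=0).$$
The last term does not depend on row $v$, and the other two are $O(m/n_1)$. Given $B$, the rows are independent, so the Efron–Stein inequality bounds the variance of the leakage by $O(m^2/n_1)$.

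Combining Chebyshev's inequality with Step 2, we obtain $c_1>0$ such that, for large $m$ and each fixed $t$,
$$\Pr\big(|\mathcal I(\operatorname{diag}t)-\bar I_0(t)|>e^{-c_1m}\big)\le e^{-c_1m},\tag{13}$$
where $(B,g)$ is drawn from ensemble 1.

*Step 4: The output of the algorithm.* Take $c\le c_1/2$. Let the oracle return $\bar I_0(t)$ whenever this answer has accuracy $e^{-cm}$, and the true value otherwise.

Fix the algorithm's coins and run it with the answers $\bar I_0$. Its queries and its output $\hat{\mathsf N}$ then do not depend on $(B,g)$. By (13) and a union bound, with probability $1-o(1)$ the actual run is identical and $F(\hat{\mathsf N})\ge\bar I_0(\mathsf Z+\hat{\mathsf N})-1$.

In ensemble 0, Jensen's inequality and $\operatorname{Var}\xi_i\le6$ give
$$\mathbb E_P\log R\le\mathbb E_P\log(1+a_Ub_U/n)\le(\alpha+\beta-\log n)_++O(\sqrt m).$$
By (12), $\bar I_0(t)\ge\min\{\sum_i\iota(t_i),\log n\}-O(\sqrt m)$. Since $\iota$ is convex and decreasing on $[1,\infty)$, every feasible allocation has $\sum_i\iota(t_i)\ge rm$. Also $\log n\ge rm$. Hence, with probability $1-o(1)$,
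$$F(\hat{\mathsf N})\ge rm-O(\sqrt m).\tag{14}$$

*Step 5: A better allocation.* With probability $1-o(1)$, we have $0<\#A\le(1/2+\zeta)m$. Spread the budget evenly over $A$. The outputs $Y_A$ and $Y_B$ are independent given $U$, and $Y_B$ depends on $U$ only through its row. Thus
$$F^*\le I(U;Y_B)+I(U;Y_A)\le\log n_1+\frac{(\#A)^2}{2Tm}\le r'm+\log2 .\tag{15}$$
Choose $c$ also smaller than $r-(\frac43-\epsilon)r'$, which is positive by (10). Then (14) and (15) give the claimed inequality with probability $1-o(1)$ over the coins and $(B,g)$. By averaging, some fixed $(B,g)$ has the required property. ∎

## IV. Comparison With the Per-Point Rule

Two examples show what is gained over [1, Thm. 3].

**Example 1** (Nonconvexity). Let $X_1,X_2$ be independent uniform signs, with $\mathsf Z_2=1$, and consider $\mathsf N=(0,\mathsf N_0)$. The sign estimator gives $\mathbf M_{11}\le4e^{-1/(2\mathsf Z_1)}$, so $\mathbf M_{11}/\mathsf Z_1^2\to0$ as $\mathsf Z_1\to0$. For fixed $\mathsf N_0$ and small $\mathsf Z_1$, this allocation therefore satisfies (8) with $\nu=\mathbf M_{22}/t_2^2$.

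Its leakage is at least $\iota(\mathsf Z_1)$, which tends to $\log2$. An even split leaks at most $2/\mathsf N_0$. The ratio is unbounded, so the water-filling equations alone give no guarantee. Theorem 2 selects the solutions that are globally optimal.

**Example 2** (Dependence). Let $m=k^2+k$, $\mathsf Z_i=1$, and $\mathsf N_0=m$. The secret consists of $k+1$ independent uniform signs. One sign appears at $k^2$ points, and each other sign appears at one point.

All marginals satisfy the convexity condition of [1] at every attainable SNR. By symmetry and strict convexity, the rule of [1] gives $\mathsf N_i=1$, and then $I(U;Y)\ge k\,\iota(2)$. Spreading the budget over the last $k$ points instead gives
$$F^*\le\log2+\frac{k}{2(k+2)}<\log2+\frac12 .$$
The per-point rule thus leaks $\Omega(\sqrt m)$ nats. The fixed allocations of Theorems 2 and 3 leak less than $1.6$ nats for every $k$.

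## V. Conclusion

We extended dual water-filling to the joint mutual information of any finite-variance input in independent Gaussian noise. One coin flip between two nested solutions attains the randomized optimum. A fixed allocation comes within a factor $4/3$, and the same factor holds for correlated Gaussian noise under convex constraints. This constant cannot be lowered by a convex surrogate or, for fixed allocations, by an efficient algorithm that uses only approximate leakage values. We leave open whether an explicit description of the leakage function allows a smaller constant.
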